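# Learning to Rank from Clicks with Worst-Case Queries and Worst-Case Users

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study algorithms that rank $n$ new items on each of $m$ trials and see only the clicks on their lists, when

- an adaptive adversary chooses the items, whose attractiveness is (approximately) given by an unknown hypothesis, and
- the adversary also chooses, in secret and afresh on each trial, how the user reads the list.

We assume that, given what happened above a position, the probability of a click there is the item's attractiveness times an examination probability that depends neither on that item nor on those below it.

For a finite hypothesis class $F$ with total approximation error $\eta$, we obtain regret $\tilde O(\eta+\sqrt{nm\ln|F|}+n\ln|F|)$. For linear hypotheses and features of length at most 1, and users whose examination probabilities sum to at most $k$, we obtain the dimension-free bound $\tilde O(\eta+n^{1/4}k^{1/2}m^{3/4})$ when $m\ge nk^2$. These two results use a weight for every hypothesis. When attractiveness is exactly linear and bounded below by a constant, we give polynomial-time algorithms with regret $\tilde O((nm)^{3/4}+n\sqrt m)$ and, with $d$ features, $\tilde O(\sqrt{ndm}+nd)$.

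For $\eta=0$ and large enough $m$, all four bounds are optimal in the worst case up to logarithmic factors, even for algorithms that are told how the user behaves.

**Keywords:** Online learning, learning to rank, position bias, click models, contextual bandits, immediate rewards.

## 1 Introduction

Abe, Biermann and Long [1] analyzed the problem of repeatedly choosing one of $n$ alternatives, when the alternatives are arbitrary and their expected rewards are linear in their features. Their paper ends by asking for a worst-case theory of *ranking*, in which the learner outputs a list and the items near the bottom tend to go unseen. This paper develops such a theory.

The new difficulty in ranking is that a missing click is ambiguous. The user may have disliked the item, or may never have looked at it. The usual remedies are to fix a model of the user, or to show the same items many times to statistically identical users. Neither is available in the worst case, where a query may never recur and each user has different habits. We therefore let an adversary choose the user as well as the items. The user may skim, stop after a click, or give up on seeing a poor result, and the learner is never told which. We assume only the product form stated in the abstract, which is made precise in (1).

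We charge the learner at each position for the amount by which its item is less attractive than the item that belongs there. The charge is weighted by the attention that the user has sustained down to that position. For position-based and cascade users, this regret bounds the expected number of lost clicks.

Our main finding is that, up to logarithmic factors, ignorance of the user does not change the minimax regret.

- **Finite classes.** If $F$ contains the true attractiveness function and $m\ge n\ln|F|$, the regret is $\tilde O(\sqrt{nm\ln|F|})$ (Theorem 4). This is the rate for choosing a *single* item whose reward is always observed [2, 10]. Approximation error, measured as in [1], enters additively and need not be known.
- **Linear hypotheses.** Suppose that hypotheses and features have length at most 1, that the examination probabilities sum to at most $k$, and that $m\ge nk^2$. Then the minimax regret over all dimensions is $\tilde\Theta(n^{1/4}k^{1/2}m^{3/4})$ (Theorems 5 and 13). The algorithm is not efficient.
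- **Polynomial time.** Suppose that attractiveness is exactly linear and bounded below by a constant. When users may read the whole list, a perceptron-like algorithm attains the optimal dimension-free rate for every $m$ (Theorem 9). A second-order variant attains the optimal rate $\tilde\Theta(\sqrt{ndm})$ for $m\ge\max\{nd,d^2/n\}$ (Theorem 10). Without the lower bound on attractiveness, our polynomial-time guarantee is $\tilde O(n^{5/3}m^{5/6})$.

All our algorithms build their lists with one randomized sorting procedure. It divides the items into successively finer pools. Before dividing a pool at resolution $G$, it displays a few uniformly random members, at a rate proportional to $1/G$. This is the analogue for lists of the rule of [1] that plays an alternative with probability inversely proportional to its estimated gap.

The unknown examination probability affects *whether* such a random item is clicked. Given a click, it does not affect *which* member of the pool was shown. Moreover, these tests appear above the items whose order depends on them. A user who reads far enough to be harmed by a mistake has therefore passed the places where it could be detected.

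Most theory for online ranking fixes the form of the click model, for example the cascade model [14, 18] or the position-based model [15]. Zoghi et al. [23] and Lattimore et al. [16] gave algorithms that work for a family of click models. Li, Lattimore and Szepesvári [17] added linear features and obtained regret $O(k\sqrt{dm\log(nm)})$ for lists of length $k$. These three papers keep both the items and the click model fixed over time. On the other hand, [16] and [17] allow dependence among clicks that (1) excludes. The leading term of Theorem 10 is smaller than the bound of [17] by about $\sqrt n$ when $k$ is proportional to $n$, and is larger when $n\gg k^2$.

The closest worst-case result that we know of is due to Kale, Reyzin and Schapire [12]. They compete with $N$ ranking policies with regret $O(k\sqrt{nm\ln N})$. They need no accurate hypothesis, but the reward of each item in each position must be fixed before the list is chosen, which excludes cascade users. Under our assumptions the factor $k$ disappears from the leading term.

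Foster and Rakhlin [10] extended the rule of [1] to general hypothesis classes, and Sen et al. [21] extended it to the selection of $k$ items. Jin [11] studies a single choice among adaptively chosen items in finite dimension. Krishnamurthy, Wu and Syrgkanis [13] use randomization to cancel an adversarial *additive* term in the reward of a single choice.

We borrow several ideas. Randomizing a list to cancel position bias is due to Radlinski and Joachims [19], and conditioning on an event to remove an unknown rate goes back to Cox [9]. Ailon and Mohri [3] reduced ranking to prediction by randomized sorting. Averaging over a random threshold is the standard way to produce a proper loss [20]. Our forecasts are chosen as in defensive forecasting [22]. We also use the multiplicative update of [8], Gaussian perturbations as in PAC-Bayesian margin bounds [6], and the second-order perceptron [7].

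## 2 From forecasts to rankings

### 2.1 The model

Throughout, $n,m\ge2$, $\ell=\ln(nm)$ and $u_+=\max\{u,0\}$. The symbols $O$ and $\Omega$ hide only absolute constants, and a tilde also hides powers of $\ell$. We drop the trial index $t$ when we can.

On each trial the environment, knowing all earlier trials, chooses items $x_1,\dots,x_n$, an *attractiveness* vector $\mu\in[0,1]^n$, and a user. The algorithm sees only the items. It outputs a permutation $\sigma$, where $\sigma(j)$ is the index of the item in position $j$. It then sees the clicks $c_1,\dots,c_n\in\{0,1\}$.

A *user* consists of a private random variable $U$, independent of the algorithm's coin flips on this trial, and a rule. For each $j$, the rule computes an *examination probability* $\chi_j\in[0,1]$ from $U$, $\sigma(1),\dots,\sigma(j-1)$ and $c_1,\dots,c_{j-1}$. We assume that, given the earlier trials and the environment's choices,

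$$\Pr\big(c_j=1\mid U,\ \text{the algorithm's coin flips},\ c_1,\dots,c_{j-1}\big)=\chi_j\,\mu_{\sigma(j)}.\tag{1}$$

The users have *depth* $k\in[1,n]$ if $\sum_j\chi_j\le k$ always. Depth $n$ is no restriction.

Let $\beta_j=\min\{\chi_1,\dots,\chi_j\}$. For $y\in[0,1]^n$, let $y_{(1)}\ge\dots\ge y_{(n)}$ be its sorted components, and define

$$\mathrm{Loss}(y)=\sum_{j=1}^n\beta_j\,\big(y_{(j)}-y_{\sigma(j)}\big)_+ .$$

The *regret* is $\sum_{t=1}^m\mathbf E\,\mathrm{Loss}_t(\mu_t)$. It is at most $nm$.

To relate this to clicks, suppose that $\chi_1\ge\dots\ge\chi_n$ always. Let $\chi^*_j$ be the expectation of $\chi_j$ when the list is sorted by $\mu$, and suppose that $\mathbf E(\chi_j\mid\sigma)\ge\chi_j^*$ for every list $\sigma$. (A similar assumption is made in [17].) Then the expected number of clicks lost relative to the sorted list is

$$\sum_j\chi_j^*\mu_{(j)}-\mathbf E\sum_j\chi_j\mu_{\sigma(j)}\le\mathbf E\sum_j\chi_j\big(\mu_{(j)}-\mu_{\sigma(j)}\big)\le\mathbf E\,\mathrm{Loss}(\mu).$$

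Both suppositions hold for a position-based user, whose $\chi_j$ are nonincreasing constants. They also hold for a cascade user, who reads until the first click. Our upper bounds on the regret use neither.

### 2.2 Procedure PS

We call our sorting procedure PS, because at each step it either *probes* or *splits*. It has a parameter $\gamma\ge2$, which is a power of two. Let

$$L=\log_2\gamma+\lceil\log_2n\rceil .$$

To *tune $\gamma$ to $x$* is to take the least power of two that is at least $\max\{x,2\}$. All our tunings give $L=O(\ell)$.

A *pool* is a nonempty set $W$ of item indices together with a *scale* $G\in\{1,1/2,\dots,1/\gamma\}$. A bar denotes an average over the current pool, so that $\overline{rb}=|W|^{-1}\sum_{i\in W}r_ib_i$. A *forecast* for $W$ is a vector $r\in[0,\infty)^W$ with $\bar r=1$. Its component $r_i$ is a guess at $\mu_i/\bar\mu$. Forecasts may depend on the clicks of earlier trials, but not on those of the current one.

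PS keeps a sequence of pools. Initially there is one, containing all the items and having scale 1. Empty sets are discarded. While the sequence is nonempty, PS takes its first pool $(W,G)$ and acts as follows.

- If $G=1/\gamma$, it appends the members of $W$ to the list in any order and removes the pool.
- Otherwise it obtains a forecast $r$ for $W$ and takes one of two steps.
  - With probability $|W|/(|W|+\gamma G)$, it **probes**. It draws $I$ uniformly from $W$, appends $I$ to the list, and removes $I$ from $W$.
  - With the remaining probability, it **splits**. It draws $\theta$ uniformly from $[0,G)$ and takes the numbers in $(\theta+G\mathbf Z)\cap[0,3]$ as *cut points*. These divide $[0,\infty)$ into cells, each closed on the left. PS partitions $W$ according to the cell containing $r_i$, and replaces the pool by the parts, with higher cells first. The part in the unbounded top cell keeps scale $G$. The other parts get scale $G/2$.

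The top cell lies above 2 and $\bar r=1$, so it receives fewer than half of the pool. Every split involving an item thus halves either its scale or the size of its pool. Hence **each item takes part in at most $L$ splits.**

By (1), we may imagine that the user reacts to each item as soon as PS appends it. At any step, $\chi$ denotes the examination probability of the next unfilled position. It is determined by $U$ and the preceding steps. For a probe, $c$ denotes the click on $I$, and $\mathbf E'$ denotes expectation given $U$ and everything that precedes the draw of $I$. Thus, for any numbers or vectors $b_i$ determined before that draw,

$$\mathbf E'\big[c\,(b_I-\overline{rb})\big]=\chi\;\overline{b\,(\mu-\bar\mu r)}.\tag{2}$$

For numbers $b_i$, Jensen's inequality gives $(\overline{rb})^2\le\overline{rb^2}$, and so

$$\mathbf E'\big[c\,(b_I-\overline{rb})^2\big]\le2\chi\;\overline{(\mu+\bar\mu r)\,b^2}.\tag{3}$$

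A forecast can be judged by the observable square loss $c\,(\overline{r^2}-2r_I)$. In conditional expectation, this exceeds the loss of the correct forecast $\mu/\bar\mu$ by

$$\chi\;\overline{(\mu-\bar\mu r)^2}\,/\,\bar\mu .$$

We call this the *excess loss* of the probe, and take it to be 0 if $\bar\mu=0$. Our first theorem reduces ranking to keeping it small.

**Theorem 1** *If the expected total excess loss over the probes of all trials is at most $Z$, then the regret of PS is at most $3nmL/\gamma+2\gamma Z$. If $Z\ge1$ and $\gamma$ is tuned to $\sqrt{nm\ell/Z}$, the regret is $O(\sqrt{nm\ell Z})$.*

The proof rests on two lemmas. The first exchanges splits for probes.

**Lemma 2** *On any trial, if $V\ge0$ is a quantity determined at the start of each step, then*

$$\mathbf E\sum_{\rm splits}V=\mathbf E\sum_{\rm probes}\frac{\gamma G}{|W|}\,V .$$

*Consequently, for any $\xi\in[0,\infty)^n$ fixed before the list is built,*

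$$\mathbf E\sum_{\rm probes}G\,\bar\xi\le\frac L\gamma\sum_{i=1}^n\xi_i .\tag{4}$$

*Both statements also hold conditionally for the steps that follow any stopping time.*

**Proof:** At each step, a split is $\gamma G/|W|$ times as likely as a probe. The number of steps is bounded, so summing over steps gives the identity. For (4), take $V=\sum_{i\in W}\xi_i$ and recall that each item takes part in at most $L$ splits. $\square$

The second lemma is stated for an arbitrary vector $y\in[0,1]^n$ and a *tolerance* $\tau\ge0$, because Section 3 needs both. Given a pool $(W,G)$ and a forecast $r$, let

$$z_i=y_i-\bar y\,r_i .$$

If $\bar y>0$, let $\rho_i$ be the point of the interval $[(y_i-\tau)/\bar y,\ (y_i+\tau)/\bar y]$ nearest to $r_i$. If $\bar y=0$, let $\rho_i=r_i$. In both cases $\rho_i\ge0$ and $|y_i-\bar y\rho_i|\le\tau$. Define the *bet* of $y$ on item $i$ to be

$$b_i=\text{the point of }[-G,G]\text{ nearest to }\min\{\rho_i,3\}-\min\{r_i,3\},$$

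and the *score* of $y$ at this step to be $S(y)=\chi\,\overline{bz}$. Directly from the definitions,

$$b_iz_i\ge0,\qquad|b_i|\le G,\qquad\bar y\,|b_i|\le|z_i|,\qquad0\le S(y)\le2G.\tag{5}$$

**Lemma 3** *On any trial with a user of depth $k$, for any $y\in[0,1]^n$ fixed before the list is built,*

$$\mathbf E\,\mathrm{Loss}(y)\le2\tau k+\frac{3nL}\gamma+2\gamma\,\mathbf E\sum_{\rm probes}S(y).$$

**Proof:** Consider a split. Let $\delta_i=|z_i|$ if $r_i$ and $\rho_i$ lie in different cells, and let $\delta_i=0$ otherwise. They lie in different cells only if a cut point falls between $\min\{r_i,3\}$ and $\min\{\rho_i,3\}$. This has probability at most $|b_i|/G$. Averaging over $\theta$ therefore gives

$$\mathbf E_\theta\,\delta_i\le b_iz_i/G.\tag{6}$$

The cell of $r_i$ always contains a point $\rho'_i$ with $|y_i-\bar y\rho_i'|\le\tau+\delta_i$. Indeed, take $\rho_i$ if it lies in that cell, and $r_i$ otherwise. Two consequences follow for $i,i'\in W$.

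- If $i$ goes to a higher cell than $i'$, then $y_{i'}-y_i\le2\tau+\delta_i+\delta_{i'}$.
- If they go to the same bounded cell, then $y_{i'}-y_i\le G+2\tau+\delta_i+\delta_{i'}$.

Fix a position $J$. Let $\Delta_i$ be the sum of $\delta_i$ over the splits that involve $i$ and occur before position $J$ is filled. Let $G_i$ be the scale of the pool from which $i$ is appended. We claim that if $i$ is among the first $J$ items and $i'$ is listed after $i$, then

$$y_{i'}-y_i\le2G_i+2\tau+\Delta_i+\Delta_{i'}.\tag{7}$$

If a split separated the two items before $i$ was appended, the first consequence proves (7). Otherwise they shared a pool until $i$ was appended. In that case (7) is trivial if $G_i=1$. If $G_i<1$, an earlier split of scale $2G_i$ sent both to the same bounded cell, and the second consequence proves (7).

Now define the nonincreasing sequence

$$\tilde y_j=\max_{j'\ge j}\big(y_{\sigma(j')}-\Delta_{\sigma(j')}\big).$$

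A sum of a convex function of differences is smallest when the two sequences are ordered alike. Hence

$$\sum_{j=1}^n\big(y_{(j)}-\tilde y_j\big)_+\le\sum_{j=1}^n\big(y_{\sigma(j)}-\tilde y_j\big)_+\le\sum_{i=1}^n\Delta_i .$$

For $j\le J$, inequality (7) gives $\tilde y_j-y_{\sigma(j)}\le2G_{\sigma(j)}+2\tau+\Delta_{\sigma(j)}$. Adding the two bounds,

$$\sum_{j\le J}\big(y_{(j)}-y_{\sigma(j)}\big)_+\le2\tau J+2\sum_iG_i+2\sum_i\Delta_i .$$

This holds for every $J$ and every outcome. Multiply by $\beta_J-\beta_{J+1}\ge0$, where $\beta_{n+1}=0$, and sum over $J$. A split made when $j$ is the next unfilled position receives total weight $\beta_j\le\chi_j$. Therefore

$$\mathrm{Loss}(y)\le2\tau k+2\sum_iG_i+2\sum_{\rm splits}\chi\sum_{i\in W}\delta_i .$$

An item that is not probed has $G_i=1/\gamma$. So (4), with $\xi$ the all-ones vector, gives $2\,\mathbf E\sum_iG_i\le2n(L+1)/\gamma\le3nL/\gamma$. Finally, (6) and Lemma 2 give

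$$\mathbf E\sum_{\rm splits}\chi\sum_{i\in W}\delta_i\le\mathbf E\sum_{\rm splits}\frac{|W|}G\,S(y)=\gamma\,\mathbf E\sum_{\rm probes}S(y).\qquad\square$$

**Proof of Theorem 1:** Apply Lemma 3 on each trial with $y=\mu$ and $\tau=0$. By (5), $S(\mu)$ is at most the excess loss. This proves the first claim. The second follows by substitution if $Z\le nm\ell$, and from the trivial bound $nm$ otherwise. $\square$

## 3 The agnostic case

In this section a hypothesis is a function $f$ from items to $[0,1]$, and no hypothesis need be exactly right. Following [1], we say that $f$ has *error at most $\eta$* if

$$\mathbf E\sum_{t=1}^m\sum_{i=1}^n|f(x_{t,i})-\mu_{t,i}|\le\eta .$$

The hypothesis $f$ is fixed before the first trial. The algorithm knows neither $f$ nor $\eta$.

### 3.1 Algorithm RAW

Algorithm RAW (*ranking* in the *agnostic* case with *weights*) takes $\gamma$, a number $\epsilon\ge0$, and a prior $q_1$ over hypotheses. It sets

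$$\tau=14\epsilon,\qquad B=12L(1+n/\gamma),\qquad\lambda=\frac1{144B}.$$

On each trial we identify a hypothesis $f$ with the vector $(f(x_1),\dots,f(x_n))$. Its bet $b_i$ depends on the forecast only through $r_i$, and is a bounded continuous function of $r_i$. Let $\hat b_i(r_i)$ be the average of this bet under $q_t$. On trial $t$, RAW

- runs PS, giving each pool a forecast that maximizes $\sum_{i\in W}\int_0^{r_i}\hat b_i(u)\,du$,
- calls a probe *counted* if its scale and the scales of the trial's earlier probes sum to at most $B$,
- after seeing the clicks, computes for each $f$ the gain $X(f)=c\,(b_I-\overline{rb})$ of each counted probe, and their sum $Y_t(f)$, and
- sets $q_{t+1}(df)\propto(1+\lambda Y_t(f))\,q_t(df)$.

Since $|X(f)|\le2G$, we have $|\lambda Y_t(f)|\le1/72$, so the update is well defined.

### 3.2 Upper bounds

**Theorem 4** *Let $F$ be a finite class with $|F|\ge2$. Run RAW with the uniform prior, $\epsilon=0$, and $\gamma$ tuned to $\sqrt{nm/\ln|F|}$. If some member of $F$ has error at most $\eta$, then for arbitrary users satisfying (1) the regret is*

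$$O\Big(\ell\,\big(\eta+\sqrt{nm\ln|F|}+n\ln|F|\big)\Big).$$

**Theorem 5** *Suppose that the items are vectors in $\mathbf R^d$ of length at most 1, that the users have depth $k$, and that some fixed $\vec v$ with $\|\vec v\|\le1$ satisfies $\mathbf E\sum_{t,i}|\vec v\cdot\vec x_{t,i}-\mu_{t,i}|\le\eta$. With a spherical Gaussian prior, and parameters that depend only on $n$, $m$ and $k$, the regret of RAW is*

$$O\Big(\ell\,\big(\eta+n^{1/4}k^{1/2}m^{3/4}+n^{1/3}(km)^{2/3}\big)\Big).$$

*The last term can be omitted if $m\ge nk^2$.*

We need three lemmas. The first says that an accurate hypothesis expects to gain about as much as its score.

**Lemma 6** *Let $y\in[0,1]^n$ and $\xi_i=(|y_i-\mu_i|-\epsilon)_+$. On any probe, the gain $X$ and the score $S$ of $y$ satisfy*

$$|\mathbf E'X-S|\le S/2+2G\bar\xi\qquad\text{and}\qquad\mathbf E'X^2\le15S+4G\bar\xi .$$

**Proof:** Consider any $i$ with $b_i\ne0$. Then $\bar y>0$ and $|z_i|>\tau=14\epsilon$. We claim that

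$$\min\{y_i,\bar yr_i\}\le3\bar y\qquad\text{and}\qquad\epsilon(1+r_i)\le|z_i|/2.\tag{8}$$

**Case 1** ($b_i>0$). Here $r_i<3$, and both inequalities follow.

**Case 2** ($b_i<0$). Here $\rho_i=(y_i+\tau)/\bar y<3$, so $y_i<3\bar y$ and $\epsilon/\bar y<3/14$. Also $r_i=(y_i+|z_i|)/\bar y<3+|z_i|/\bar y$. Thus $\epsilon(1+r_i)\le4\epsilon+\frac3{14}|z_i|\le|z_i|/2$.

The second inequality in (8) implies

$$|\mu_i-y_i|+r_i|\bar\mu-\bar y|\le|z_i|/2+\xi_i+r_i\bar\xi.\tag{9}$$

By (2), $\mathbf E'X=\chi\,\overline{b(\mu-\bar\mu r)}$. Multiply (9) by $\chi|b_i|$ and average over the pool. The average of $\xi_i+r_i\bar\xi$ is $2\bar\xi$, so we get the first bound.

The first inequality in (8) gives $y_i+\bar yr_i\le6\bar y+|z_i|$. Together with (9) and (5), this yields

$$(\mu_i+\bar\mu r_i)\,b_i^2\le\big(6\bar y+\tfrac32|z_i|+\xi_i+r_i\bar\xi\big)b_i^2\le\tfrac{15}2\,b_iz_i+G(\xi_i+r_i\bar\xi).$$

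Now (3) gives the second bound. $\square$

**Lemma 7** *On any trial, the probability that some probe is not counted is at most $\gamma^{-2}$.*

**Proof:** Let $u=1/(4(1+n/\gamma))$. At a step with pool $(W,G)$, put $p=|W|/\gamma$. The odds of a probe against a split are $p/G$ to 1. Let $D=uG$ if the step is a probe, and $D=-4up$ if it is a split. Both $uG$ and $4up$ lie in $[0,1]$, so $e^{uG}\le1+2uG$ and $e^{-4up}\le1-2up$. The conditional expectation of $e^D$ is therefore at most

$$\frac{(p/G)(1+2uG)+1-2up}{p/G+1}=1 .$$

By Markov's inequality, the sum of $D$ over the trial exceeds $2L$ with probability at most $e^{-2L}\le\gamma^{-2}$. Also $\sum_{\rm splits}p\le nL/\gamma$. So outside that event,

$$\sum_{\rm probes}G\le4nL/\gamma+2L/u\le B.\qquad\square$$

**Lemma 8** *Let $Q$ be any fixed distribution over hypotheses, and let*

$$\eta_Q=\mathbf E_{f\sim Q}\,\mathbf E\sum_{t,i}\big(|f(x_{t,i})-\mu_{t,i}|-\epsilon\big)_+ .$$

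*For users of depth $k$, the regret of RAW is*

$$O\Big(\epsilon km+L\Big(\eta_Q+\frac{nm}\gamma+(\gamma+n)\,\mathrm{KL}(Q\|q_1)\Big)\Big).$$

**Proof:** The forecasts for a pool form a simplex, whose vertices have one component equal to $|W|$. At RAW's forecast, the derivative of its objective toward any vertex is at most 0. This says that $\hat b_I\le\overline{r\hat b}$ for every $I\in W$. Hence $\int Y_t\,dq_t\le0$ for every outcome, and so

$$\int\prod_{t=1}^m(1+\lambda Y_t)\,dq_1=\prod_{t=1}^m\int(1+\lambda Y_t)\,dq_t\le1 .$$

The change-of-measure inequality $\int\phi\,dQ\le\mathrm{KL}(Q\|q_1)+\ln\int e^\phi\,dq_1$ now gives

$$\mathbf E_{f\sim Q}\sum_{t=1}^m\ln(1+\lambda Y_t(f))\le\mathrm{KL}(Q\|q_1).\tag{10}$$

Fix $f$ and a trial, and define $\xi$ as in Lemma 6. In the next two displays, sums are over counted probes. Write $Y=\sum(X-\mathbf E'X)+\sum\mathbf E'X$. The first sum is a sum of martingale differences, and $\sum|\mathbf E'X|\le2B$. By Lemma 6, and because $B\ge1$,

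$$\mathbf EY^2\le2\,\mathbf E\sum\mathbf E'X^2+4B\,\mathbf E\sum|\mathbf E'X|\le B\,\mathbf E\sum\big(36S+16G\bar\xi\big).$$

Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and Lemma 6 again,

$$\mathbf E\ln(1+\lambda Y)\ge\lambda\,\mathbf E\sum\big(S/4-3G\bar\xi\big).$$

Sum over trials and average over $f\sim Q$. By (10) and (4), the expected total score on counted probes is at most

$$576B\,\mathrm{KL}(Q\|q_1)+12L\eta_Q/\gamma .$$

By (5) and Lemma 7, uncounted probes add at most $2nm/\gamma^2$. Lemma 3 now bounds $\mathbf E_{f\sim Q}\sum_t\mathbf E\,\mathrm{Loss}_t(f)$ by an expression of the stated order.

It remains to pass from $f$ to $\mu$. On each trial there is a vector $\mu'\in[0,1]^n$ with $\|\mu'-f\|_\infty\le\epsilon$ and $\|\mu-\mu'\|_1=\sum_i\xi_i$. Sorting two vectors increases neither of these distances. Therefore

$$\mathrm{Loss}(\mu)\le\mathrm{Loss}(\mu')+2\sum_i\xi_i\le\mathrm{Loss}(f)+2\epsilon k+2\sum_i\xi_i .$$

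This adds $2\epsilon km+2\eta_Q$ to the bound. $\square$

**Proof of Theorem 4:** Apply Lemma 8 with $Q$ concentrated on the accurate hypothesis. Then $\eta_Q\le\eta$ and $\mathrm{KL}(Q\|q_1)=\ln|F|$. $\square$

**Proof of Theorem 5:** For $\vec w\in\mathbf R^d$, let $f_{\vec w}(\vec x)$ be the point of $[0,1]$ nearest to $\vec w\cdot\vec x$. Set

$$s=\max\Big\{\Big(\frac n{k^2m}\Big)^{1/4},\Big(\frac n{km}\Big)^{1/3}\Big\},\qquad\epsilon=s\sqrt{2\ell},\qquad q_1=N(\vec0,s^2I),$$

and tune $\gamma$ to $s\sqrt{nm}$, which is at least 1. Take $Q=N(\vec v,s^2I)$, so that $\mathrm{KL}(Q\|q_1)\le1/(2s^2)$.

We have

$$|f_{\vec w}(\vec x_{t,i})-\mu_{t,i}|\le|\vec v\cdot\vec x_{t,i}-\mu_{t,i}|+|(\vec w-\vec v)\cdot\vec x_{t,i}| .$$

Under $Q$, the last term is the absolute value of a centered Gaussian of variance at most $s^2$. Its expected excess over $\epsilon$ is at most $se^{-\epsilon^2/(2s^2)}=s/(nm)$. Hence $\eta_Q\le\eta+s$, and Lemma 8 bounds the regret by

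$$O\Big(\ell\,\big(\eta+skm+\sqrt{nm}/s+n/s^2\big)\Big).$$

By the choice of $s$, each of the last two terms is at most $skm$. Finally, $skm$ is the larger of $n^{1/4}k^{1/2}m^{3/4}$ and $n^{1/3}(km)^{2/3}$, and it equals the former when $m\ge nk^2$. $\square$

## 4 The realizable linear case

We turn to polynomial-time algorithms. Call a run *linear* if the items are vectors in $\mathbf R^d$ of length at most 1 and $\mu_{t,i}=\vec v\cdot\vec x_{t,i}$ for a fixed $\vec v$ with $\|\vec v\|\le1$.

The Widrow–Hoff update used in [1] does not apply here, because the mean of a click contains the unknown factor $\chi$. We replace it with an update whose mean has the same direction for every $\chi>0$.

### 4.1 Algorithms

Both algorithms have a parameter $\kappa\ge1$, keep a weight vector $\vec w_t$, and run PS with the following forecasts. Let $a_i=\vec w_t\cdot\vec x_i$. For a pool $W$, they choose $r$ to maximize

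$$\overline{ar}-\tfrac12\,\bar a\;\overline{r^2}\qquad\text{subject to}\qquad0\le r_i\le\kappa,\quad\bar r=1.\tag{11}$$

If $\bar a>0$, the solution is the Euclidean projection of $a/\bar a$ onto the feasible set. If $\bar a\le0$, a solution is found by filling the components up to $\kappa$ in decreasing order of $a_i$. Both can be computed by sorting.

After the clicks are seen, each probe yields the vector

$$\vec g=c\,\Big(\vec h_I-\overline{r\vec h}\Big),\qquad\text{where}\qquad\vec h_i=\vec x_i-r_i\,\overline{\vec x}.$$

#### 4.1.1 Algorithm RP

Algorithm RP (*ranking* by *perceptron*) starts with $\vec w_1=\vec0$. It obtains $\vec w_{t+1}$ by adding to $\vec w_t$ the vectors $\vec g$ of all the probes of trial $t$.

#### 4.1.2 Algorithm RS

Algorithm RS (*ranking* with *second-order* updates) sets

$$\zeta=2+\ln(n^2m\kappa^3),\qquad\omega=\frac1{32\kappa^2\zeta},\qquad\alpha=\frac{16\kappa^2}\omega ,$$

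and starts with $\vec u_1=\vec0$ and $A_1=\alpha I$. Write $\|\vec x\|_t^2=\vec x^\top A_t^{-1}\vec x$. On trial $t$, it

- uses the weight vector $\vec w_t=A_t^{-1}\vec u_t$,
- calls a probe *counted* if the values $\|\vec g\|_t^2$ of the trial's strictly earlier probes sum to at most $\omega$, and
- sets $\vec u_{t+1}=\vec u_t+\sum\vec g$ and $A_{t+1}=A_t+\sum\vec g\,\vec g^\top$, summing over counted probes.

Each algorithm uses a number of arithmetic operations per trial that is polynomial in $n$, $d$ and $\log\gamma$.

### 4.2 Upper bounds

**Theorem 9** *Consider a linear run with users of depth $k$. With $\gamma$ tuned as a function of $n$, $m$, $k$ and $\kappa$, Algorithm RP has the following guarantees.*

*(a) If $\mu_{t,i}\ge1/\kappa$ always, its regret is*

$$O\Big(\kappa^{3/2}\sqrt\ell\,\big(n^{1/2}k^{1/4}m^{3/4}+\sqrt{nkm}\big)\Big).$$

*For unrestricted users, this is $O\big(\kappa^{3/2}\sqrt\ell\,((nm)^{3/4}+n\sqrt m)\big)$.*

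*(b) With $\kappa=n$ and no lower bound on attractiveness, its regret is $O(\ell^{2/3}n^{5/3}m^{5/6})$.*

**Theorem 10** *On a linear run in which $\mu_{t,i}\ge1/\kappa$ always, Algorithm RS with $\gamma$ tuned to $\sqrt{nm/(\kappa^4d)}$ has regret*

$$O\big(\kappa^2(\ell\sqrt{ndm}+\ell^3nd)\big).$$

Both proofs use the next lemma. From here on $\tau=0$, $z_i=\mu_i-\bar\mu r_i$ and $P=\chi\,\overline{z^2}$. Under the hypotheses of either theorem, $\mu_i\le\kappa\bar\mu$ for every member of every pool.

**Lemma 11** *On a linear run, consider a probe of a pool in which $\mu_i\le\kappa\bar\mu$ for all $i$. Then*

$$\vec v\cdot\mathbf E'\vec g=P,\qquad\vec w_t\cdot\mathbf E'\vec g\le0,\qquad\mathbf E'(\vec v\cdot\vec g)^2\le4\kappa P .$$

*Also $\|\vec h_i\|\le2\kappa$ and $\|\vec g\|\le4\kappa c$. Finally, $\|\mathbf E'\vec g\|_*^2\le P\,\chi\,\overline{\|\vec h\|_*^2}$ for every norm $\|\cdot\|_*$.*

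**Proof:** By (2), $\mathbf E'\vec g=\chi\,\overline{z\vec h}$. Since $\vec v\cdot\vec h_i=z_i$, the first claim follows. The third follows from (3), because $\mu_i+\bar\mu r_i\le2\kappa$.

The second claim is trivial if $\bar\mu=0$. Otherwise,

$$\vec w_t\cdot\mathbf E'\vec g=\chi\,\bar\mu\;\overline{(\mu/\bar\mu-r)(a-\bar ar)} .$$

The average on the right is the derivative of the objective in (11), at its maximizer, toward the feasible point $\mu/\bar\mu$. So it is at most 0.

The bounds on lengths follow from $r_i\le\kappa$ and $\bar r=1$. The last claim follows from the triangle and Cauchy–Schwarz inequalities. $\square$

**Proof of Theorem 9:** Let $\Pi$ be the expected sum of $P$ over all probes of all trials. By Lemma 11, $\Pi=\mathbf E(\vec v\cdot\vec w_{m+1})$, so $\Pi^2\le\mathbf E\|\vec w_{m+1}\|^2$.

Fix a trial, and let sums range over its probes. Distinct probes fill distinct positions, so $\sum\chi\le k$. Separating $\sum\vec g$ into martingale differences and conditional means, and applying Lemma 11,

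$$\mathbf E\Big\|\sum\vec g\Big\|^2\le2\,\mathbf E\sum\|\vec g\|^2+2\,\mathbf E\Big(\sum2\kappa\sqrt{\chi P}\Big)^2\le32\kappa^2k+8\kappa^2k\,\mathbf E\sum P .$$

Since $\mathbf E(\vec w_t\cdot\sum\vec g)\le0$, the right-hand side also bounds $\mathbf E\|\vec w_{t+1}\|^2-\mathbf E\|\vec w_t\|^2$. Summing over trials gives $\Pi^2\le32\kappa^2km+8\kappa^2k\Pi$. Thus, for every $\gamma$,

$$\Pi\le\Pi_0:=6\kappa\sqrt{km}+8\kappa^2k .$$

In part (a), the excess loss of a probe is $P/\bar\mu\le\kappa P$. Theorem 1 with $Z=\kappa\Pi_0$ gives the result.

In part (b), (5) gives $S(\mu)\le G\chi\,\overline{|z|}\le\sqrt{GP}$. By (4) and the Cauchy–Schwarz inequality, the expected total score is at most $\sqrt{nmL\Pi_0/\gamma}$. Lemma 3 then bounds the regret by

$$3nmL/\gamma+2\sqrt{\gamma\,nmL\,\Pi_0}.$$

Tuning $\gamma$ to $(nm\ell/\Pi_0)^{1/3}$ gives regret $O((nm\ell)^{2/3}\Pi_0^{1/3})$, where we use the trivial bound $nm$ if $\Pi_0>nm\ell$. With $\kappa=n$ we have $\Pi_0=O(n^3\sqrt m)$, which completes the proof. $\square$

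**Proof of Theorem 10:** See Appendix A. $\square$

## 5 Lower bounds

Our lower bounds adapt the staged construction of [1, Theorem 19]. They use the following result about slot machines, in the form quoted as Lemma 18 of [1].

**Lemma 12 ([4, 5])** *There is a constant $c_0>0$ with the following property. Let $T\ge K\ge2$. Suppose that one of $K$ machines, chosen uniformly at random, pays off with probability $\frac12+\frac14\sqrt{K/T}$, and that the others pay off with probability $\frac12$, independently across plays. Then the expected payoff of any algorithm in $T$ plays is at least $c_0\sqrt{KT}$ below that of always playing the best machine.*

**Theorem 13** *Let $n\ge4$. Each of the following lower bounds holds for the worst-case regret of every algorithm. Each holds even with one fixed, known user who examines exactly an initial segment of the list, and with all attractiveness values in $[1/2,1]$.*

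*(a) For each integer $N$ with $1\le N\le m$, there is a class of $2^N$ hypotheses, one of which has error 0, for which the regret is $\Omega(\sqrt{nmN}+nN)$.*

*(b) If $m\ge n$, the regret on linear runs of depth $k$ and unrestricted dimension is $\Omega(n^{1/4}k^{1/2}m^{3/4})$.*

*(c) For every $m$, the regret on linear runs of unrestricted depth and dimension is $\Omega((nm)^{3/4}+n\sqrt m)$.*

*(d) If $3\le d\le\min\{m,\sqrt{nm}\}$, the regret on linear runs of unrestricted depth and dimension $d$ is $\Omega(\sqrt{ndm})$.*

**Proof:** All four parts use one construction. Its parameters are a gap $\delta\le1/2$ and positive integers $N\le m$, $K\ge2$ and $J$ with $KJ\le n$.

The user examines exactly the first $J$ positions. There are $N$ stages of $\lfloor m/N\rfloor$ trials, and any remaining trials repeat the last stage. In each stage the items are of $K$ types, with at least $J$ items of each type. One type per stage, chosen uniformly and independently, has attractiveness $\frac12+\delta$. The others have attractiveness $\frac12$. There are $K^N$ possible attractiveness functions. It suffices to bound the regret averaged over them.

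To make the run linear, take orthonormal vectors $\vec e_0$ and $\vec e_{s,i}$, one for each stage $s$ and type $i$. Give type $i$ in stage $s$ the features $(\vec e_0+\vec e_{s,i})/\sqrt2$. If $i_s$ is the good type of stage $s$, let

$$\vec v=\vec e_0/\sqrt2+\sqrt2\,\delta\sum_s\vec e_{s,i_s}.$$

The dimension is $1+NK$, and $\|\vec v\|\le1$ provided that $N\delta^2\le1/4$.

The earlier stages carry no information about $i_s$. So the first trial of each stage has expected loss at least $J\delta/2$, and

$$\text{regret}\ge NJ\delta/2.\tag{12}$$

Within a stage, the ranking algorithm also acts as a slot-machine algorithm that makes $T=J\lfloor m/N\rfloor\ge Jm/(2N)$ plays in batches of $J$. If $T\ge K$ and $\delta=\frac14\sqrt{K/T}$, Lemma 12 gives

$$\text{regret}\ge c_0N\sqrt{KT}\ge c_0\sqrt{KJmN/2}.\tag{13}$$

For this $\delta$, the condition on $\|\vec v\|$ reads $NK\le4T$.

For (a), take $K=2$ and $J=\lfloor n/2\rfloor\ge2$. Use either (13), or (12) with $\delta=1/2$, whichever is larger.

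For (b), take $J=\min\{\lfloor k\rfloor,\lfloor n/2\rfloor\}$, $K=\lfloor n/J\rfloor$ and $N=\lfloor\sqrt{Jm/K}\rfloor$. Since $m\ge n$, we have $1\le N\le m$. Also $T\ge Jm/(2N)\ge NK/2$, which gives the condition on $\|\vec v\|$, and gives $T\ge K$ if $N\ge2$. If $N=1$, then $T=Jm\ge K$. Now $KJ\ge n/2$ and $N\ge\frac12J\sqrt{m/n}$, so (13) gives the bound.

For (c), if $m\ge n$, the first term dominates and we use (b) with $k=n$. If $m<n$, the second term dominates. We then use (12) with $K=2$, $J=\lfloor n/2\rfloor$, $N=m$ and $\delta=1/(2\sqrt m)$.

For (d), use (13) with $K=2$, $J=\lfloor n/2\rfloor$ and $N=\lfloor(d-1)/2\rfloor$. The condition on $\|\vec v\|$ holds because $N^2\le nm/4\le Jm$. $\square$

In these constructions the regret equals the expected number of lost clicks. So the lower bounds hold for that weaker criterion too.

Hidden users do have one drastic effect. They defeat every deterministic algorithm, including those based on upper confidence bounds.

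**Theorem 14** *For every deterministic algorithm there is a linear run with $n=d=2$, and attractiveness at least $1/4$, on which its regret is at least $m/8$.*

**Proof:** The items are always the two standard basis vectors, and $\vec v$ is $(1/2,1/4)$ or $(1/4,1/2)$. The environment can compute the algorithm's next list from the earlier trials. It sets $\chi_2=0$. It sets $\chi_1=1/2$ if the better item will be first, and $\chi_1=1$ otherwise.

The first position is then clicked with probability $1/4$ on every trial. So the sequence of lists has the same distribution under both values of $\vec v$. Under one of them, the worse item is first on at least $m/2$ trials in expectation. Each such trial costs $1/4$. $\square$

## 6 Conclusions and future work

Under the product assumption (1), a learner can rank adversarially chosen items for adversarially chosen users without modeling those users. For finite classes, and for linear hypotheses once $m$ is large enough, its worst-case regret is within logarithmic factors of what is possible when the user is known.

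Several questions remain. Our polynomial-time algorithms are nearly optimal only when attractiveness is bounded below and the depth is unrestricted. We do not know whether Theorem 5 can be matched in polynomial time, or whether its last term is needed when $m<nk^2$. For very large collections, one would like to replace $n$ in Theorem 10 by a function of $k$ and $d$, perhaps by probing nonuniformly. Finally, a user who compares an item with those below it before clicking violates (1), and would need a different kind of probe.

## A Proof of Theorem 10

If $\kappa^4d>nm$, the claim follows from the trivial bound $nm$. So assume $\kappa^4d\le nm$, which implies $\zeta=O(\ell)$. Unmarked sums range over the counted probes of trial $t$. Whether a probe is counted is determined before its item is drawn.

**Growth of the matrix.** By Lemma 11, every probe has $\|\vec g\|_t^2\le16\kappa^2/\alpha=\omega$. Hence

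$$\Lambda_t:=\sum\|\vec g\|_t^2\le2\omega\le1 .$$

For a positive semidefinite matrix $M$ we have $\det(I+M)\ge1+\operatorname{tr}M$. So $\det A_{t+1}\ge(1+\Lambda_t)\det A_t\ge e^{\Lambda_t/2}\det A_t$. The eigenvalues of $A_{m+1}$ are at most $\alpha(1+nm)$, and therefore

$$\sum_{t=1}^m\Lambda_t\le2d\ln(1+nm).\tag{14}$$

**Uncounted probes.** These occur only after the running sum of $\|\vec g\|_t^2$ has passed $\omega$. By (14), this happens on at most $2d\ln(1+nm)/\omega$ trials. From the moment it happens, the expected remaining score of $\mu$ on that trial is at most $2nL/\gamma$, by (5) and Lemma 2. So in Lemma 3, the uncounted probes of all trials contribute at most

$$8nLd\ln(1+nm)/\omega=O(\kappa^2\ell^3nd).\tag{15}$$

**Counted probes.** Let $\Pi$ be the expected sum of $P$ over the counted probes of all trials. The vectors $\vec h_i$ average to zero over the pool, and $\mu_i\ge1/\kappa$. Therefore

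$$\mathbf E'\|\vec g\|_t^2\ge\frac\chi{\kappa|W|}\sum_{i\in W}\Big\|\vec h_i-\overline{r\vec h}\Big\|_t^2\ge\frac\chi\kappa\;\overline{\|\vec h\|_t^2}.$$

With Lemma 11, this gives $\|\mathbf E'\vec g\|_t^2\le\kappa P\,\mathbf E'\|\vec g\|_t^2$. Let $\Lambda'_t=\sum\mathbf E'\|\vec g\|_t^2$. Separating martingale differences from conditional means, and using the Cauchy–Schwarz inequality,

$$\mathbf E\Big\|\sum\vec g\Big\|_t^2\le2\,\mathbf E\Lambda_t+2\kappa\,\mathbf E\Big(\Lambda_t'\sum P\Big).$$

A random variable $V\in[0,1]$ satisfies $\mathbf Ee^{-V}\le e^{-\mathbf EV/2}$. Applying this to $\|\vec g\|_t^2/\omega$ at each counted probe gives

$$\mathbf E\exp\big(\Lambda_t'/(2\omega)-\Lambda_t/\omega\big)\le1 .$$

Since $\Lambda_t\le2\omega$, Markov's inequality yields $\Pr(\Lambda'_t>2\omega\zeta)\le e^{2-\zeta}=1/(n^2m\kappa^3)$. We always have $\Lambda_t'\le n$ and $\sum P\le n\kappa^2$. Since $4\kappa\omega\zeta=1/(8\kappa)$, it follows that

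$$\mathbf E\Big\|\sum\vec g\Big\|_t^2\le2\,\mathbf E\Lambda_t+\frac1{8\kappa}\,\mathbf E\sum P+\frac2m .\tag{16}$$

Because $A_{t+1}\succeq A_t$,

$$\|\vec u_{t+1}\|_{t+1}^2\le\|\vec u_t\|_t^2+2\,\vec w_t\cdot\sum\vec g+\Big\|\sum\vec g\Big\|_t^2 .$$

The middle term has expectation at most 0 by Lemma 11. Summing over trials and using (14) and (16),

$$\mathbf E\|\vec u_{m+1}\|_{m+1}^2\le4d\ln(1+nm)+2+\frac\Pi{8\kappa}.$$

Lemma 11 also gives $\mathbf E(\vec v^\top A_{m+1}\vec v)\le\alpha+4\kappa\Pi$ and $\Pi=\mathbf E(\vec v\cdot\vec u_{m+1})$. Hence

$$\Pi\le\frac{\mathbf E(\vec v^\top A_{m+1}\vec v)}{8\kappa}+2\kappa\,\mathbf E\|\vec u_{m+1}\|_{m+1}^2\le\frac\alpha{8\kappa}+8\kappa d\ln(1+nm)+4\kappa+\frac34\Pi .$$

Since $\alpha=512\kappa^4\zeta$, we conclude that $\Pi=O(\kappa^3d\ell)$.

**The regret.** On every probe, $S(\mu)\le P/\bar\mu\le\kappa P$. Lemma 3 and (15) therefore bound the regret by

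$$\frac{3nmL}\gamma+2\gamma\kappa\Pi+O(\kappa^2\ell^3nd).$$

With $\gamma$ tuned to $\sqrt{nm/(\kappa^4d)}$, the first two terms are $O(\kappa^2\ell\sqrt{ndm})$. $\square$
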